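\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MMD}{\operatorname{MMD}}

\title{Quantum probability metrics track the Wasserstein distance in any ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernel distances between probability measures are easy to compute, but they say little about how far mass must move. In dimension $m$, the Maximum Mean Discrepancy (MMD) of any bounded kernel can be as small as $W^{m/2}$, where $W$ is the Wasserstein distance. Here we show that McCarty's quantum probability metric (QPM), which is also computed from one Gram matrix, controls $W$ \emph{linearly}. For the Laplacian kernel the QPM is at least $cW/\sqrt m$, where $m$ is the intrinsic dimension of just one of the two measures. The other measure is arbitrary, and the ambient dimension does not enter. No kernel with the same modulus of continuity improves the factor $\sqrt m$. If the first measure is Ahlfors regular, the QPM is also at most a multiple of $W^{1-1/(2m+2)}$, and this exponent is sharp. For the coherent-state embedding, averaging the QPM over bandwidths recovers $W$ up to $\sqrt m$ and logarithms, with no regularity assumption. Consequently, for regular data, a generative model selected by QPM is nearly the best available in Wasserstein distance, while one selected by MMD can be worse by a factor exponential in $m$.
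\end{abstract}

When a kernel distance reports that a model is close to the data, can the model's samples be matched with nearby data points? The cost of the best matching between probability measures $\mu,\nu$ on $\R^D$ is the Wasserstein distance
$$ W(\mu,\nu)=\inf\,\E\min\{|U-V|,1\}, $$
where the infimum is over all couplings of $U\sim\mu$ and $V\sim\nu$. We measure lengths in units of the kernel bandwidth. The cap at $1$ is needed for comparison with a bounded metric, and it has no effect on a domain of diameter at most $1$.

A quantum probability metric (QPM) maps each point to a unit vector $|x\rangle$ in a Hilbert space, maps each measure to the state $\hat\mu=\int|x\rangle\langle x|\,d\mu(x)$, and takes the trace distance $\frac12\|\hat\mu-\hat\nu\|_1$ \cite{McCarty}. For empirical measures this is one eigenvalue calculation with the Gram matrix. The same distance appears as the kernel trace distance in \cite{Castellanos}. Using the Hilbert-Schmidt norm instead gives MMD. Each bounded self-adjoint operator $\hat F$, or \textit{observable}, defines a \textit{dual function} $F(x)=\langle x|\hat F|x\rangle$, and the QPM compares expected values of dual functions.

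McCarty found that exchanging MMD for a QPM greatly improves a generative model of images, and attributed this to the richer class of dual functions \cite{McCarty}. The supporting theorem is qualitative: dual functions approximate every bounded, uniformly continuous function, with norm bounds exponential in $D$. We ask how large a discrepancy a QPM can overlook, and how the answer depends on dimension. Throughout, $c$ and $C$ are positive absolute constants.

\subsection*{What MMD misses}
For an $m$-dimensional measure and a sample of $n$ points from it, $W$ is at least of order $n^{-1/m}$, while MMD is of order $n^{-1/2}$. As Vayer and Gribonval point out, a bound $W\lesssim\MMD^\alpha$ for all measures on an $m$-dimensional ball therefore forces $\alpha\le 2/m$, for every bounded kernel \cite{Vayer}. The sliced Wasserstein distance has a similar limitation, with sharp exponent $1/m$ \cite{Carlier}. Good approximations to $W$ are obtained instead from multiscale constructions using grids, wavelets, or diffusions \cite{IndykThaper,Shirdhonkar,Leeb}. Their guarantees depend on the geometry of a space that carries both measures. In generative modeling this is a real restriction, because the data may be low-dimensional while the model produces artifacts in all $D$ directions.

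For QPMs, the known comparison with transport is an upper bound \cite{Castellanos}. We write $Q$ for the \textit{Laplacian QPM}, defined by
$$ \langle x|y\rangle=e^{-|x-y|}, $$
which is what the recipe in \cite{McCarty} produces from MMD with kernel $e^{-2|x-y|}$. In this case the upper bound takes the form $Q\le\sqrt{2W}$. It does not tell us whether a model with small $Q$ is any good.

\subsection*{A QPM that bounds transport}
We say that $X\subseteq\R^D$ has (doubling) \textit{dimension at most $m$}, where $m\ge1$, if its intersection with any ball can be covered by $2^m$ balls of half the radius. A $d$-dimensional plane has dimension at most $3d$, a union of $N$ such planes has dimension at most $3d+\log_2N$, and a set of $n\geq2$ points has dimension at most $\log_2n$. Our main result is proved in SI Appendix, \ref{lower-proof}:

\begin{theorem}\label{lower}
If $\mu$ is carried by a set of dimension at most $m$, then $W(\mu,\nu)\le C\sqrt m\,Q(\mu,\nu)$ for \textbf{every} probability measure $\nu$ on $\R^D$.
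\end{theorem}

Thus $W\le C\sqrt D\,Q$ always, and $W\le C\sqrt{\log n}\,Q$ whenever one measure has $n\geq 2$ atoms. The kernel does not depend on $m$ or on the location of the data. By Hahn-Banach, every $1$-Lipschitz function with values in $[-\frac12,\frac12]$ on a set of dimension at most $m$ is \emph{equal} there to a dual function, with operator norm at most $C\sqrt m$.

The proof uses two measurements. The first measures position, which samples a Gaussian blur of the distribution at a random scale. Bach used measurements in this way to bound kernel divergences below \cite{Bach}. We extend Lipschitz functions from the support of $\mu$ to sums of blurred functions, at a cost that depends only on that support, in the spirit of Lee and Naor \cite{LeeNaor}. Blurring cannot finish the proof, since it hides displacements that are spread over many directions. The second measurement asks whether the state lies in the span of the data states. It detects a point at distance $r\le1$ from the data with probability at least $cr/\sqrt m$, whatever the direction.

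No other kernel of comparable continuity does better (SI Appendix, \ref{optimal-proof}):

\begin{theorem}\label{optimal}
For every QPM on $\R^m$ with $|\langle x|y\rangle|\ge1-|x-y|$, there are measures $\mu,\nu$, where $\nu$ has at most $16^m$ atoms, such that $W(\mu,\nu)\ge c$ and their QPM is at most $C/\sqrt m$.
\end{theorem}

The Laplacian kernel satisfies this hypothesis, so the factors $\sqrt m$, $\sqrt D$, and $\sqrt{\log n}$ above are all sharp.

\subsection*{A near equivalence}
Between two nearby point masses $Q\approx\sqrt{2W}$, so one might expect a square-root gap between $Q$ and $W$ in general. The gap almost disappears when one measure is spread out. For $m\ge2$ and $A\ge1$, call $\mu$ \textit{$(m,A)$-regular} (Ahlfors regular) if
$$ (r/A)^m\le\mu(B(x,r))\le(Ar)^m\qquad\text{for }x\in\operatorname{supp}\mu,\quad 0<r\le1. $$
The uniform measure on an $m$-dimensional unit ball has $A=2$. Reweighting it by a density between $a^{-m}$ and $a^m$ only multiplies $A$ by $a$. In SI Appendix, \ref{upper-proof}, we show:

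\begin{theorem}\label{upper}
If $\mu$ is $(m,A)$-regular, then for every $\nu$,
$$ \frac{c\,W}{\sqrt{m\log(2A)}}\;\le\;Q\;\le\;CA\,\min\{m,\log(e/W)\}\;W^{1-\frac1{2m+2}}. $$
The exponent on the right cannot be increased.
\end{theorem}

For bounded $A$ and $W\ge e^{-m}$, the ratio $Q/W$ therefore lies between multiples of $1/\sqrt m$ and $\log(e/W)$. On high-dimensional data, the Laplacian QPM is essentially a transport distance.

\subsection*{Coherent states}
The principal example in \cite{McCarty} is the Fock embedding by coherent states. On real points with bandwidth $\sigma$, it has overlap $\langle x|y\rangle=e^{-|x-y|^2/2\sigma^2}$. Write $Q_\sigma$ for its QPM, and $\overline Q=\int_0^1Q_\sigma\,d\sigma$ for the average over bandwidths. Here no regularity is needed, so both bounds apply to empirical measures (SI Appendix, \ref{fock-proof}):

\begin{theorem}\label{fock}
If $\mu$ is carried by a set $X$ of dimension at most $m$, then for every $\nu$,
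$$ \frac{c\,W}{\sqrt{m+\log(1/W)}}\;\le\;\overline Q\;\le\;W\log(e/W). $$
If $X$ also carries $\nu$, the left side can be replaced by $cW/\sqrt m$.
\end{theorem}

Since $Q_\sigma$ decreases with $\sigma$, we have $\overline Q\le\sigma+Q_\sigma$. A single bandwidth thus controls transport down to a resolution set by $\sigma$. The measurement that detects artifacts is now an optical one. We split the beam, use one half to guess the nearest data point, subtract that guess from the other half, and count the photons that remain. The last two steps are those of Kennedy's receiver \cite{Kennedy}.

\subsection*{Training with a QPM}
A Generative Moment Matching Network \cite{Li} minimizes the distance between a batch of data and a batch of generated samples. With a QPM, its objective is $\mathcal L_n(\nu)=\E\,Q(\mu_n,\nu_n)$, where $\mu_n,\nu_n$ are empirical measures of $n$ independent draws. A generator can seldom reproduce the data exactly, so the metric decides which imperfect model is chosen. Let $\mathcal G$ be any class of models, and put $w=\inf_{\nu\in\mathcal G}W(\mu,\nu)$ and $\varepsilon_n=\E\,W(\mu,\mu_n)$. We allow $n=\infty$, with $\mathcal L_\infty(\nu)=Q(\mu,\nu)$ and $\varepsilon_\infty=0$. From SI Appendix, \ref{training-proof}:

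\begin{theorem}\label{training}
Let $\mu$ be $(m,A)$-regular. If $\nu_*$ minimizes $\mathcal L_n$ over $\mathcal G$ to within $\eta$, then
$$ W(\mu,\nu_*)\le C\sqrt{m\log(2A)}\,\Big[Am\,(w+\varepsilon_n)^{1-\frac1{2m+2}}+\eta\Big]. $$
In contrast, for every bounded, continuous, characteristic kernel there is a class of two models with $w\le2\cdot4^{-m}$ in which the model closer to $\mu$ in MMD has $W\ge c/A$.
\end{theorem}

This gives a precise form to the behavior reported in \cite{McCarty}, where MMD accepted a visibly poor model and the QPM did not. The sensitivity has a price. Because $Q$ bounds $W$, its sampling error cannot decay faster than $n^{-1/m}$. By Theorem \ref{upper}, that price depends on the intrinsic dimension alone.

\subsection*{Future work}
These theorems concern the values of the metric and its minimizers. They do not determine the power of the QPM permutation test below the sampling error, or show that gradient descent finds a minimizer. We also do not know whether the logarithm on the left of Theorem \ref{fock} can be removed for all $\nu$.

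\begin{thebibliography}{99}

\bibitem{McCarty} L. S. McCarty, Quantum-inspired probability metrics define a complete, universal space for statistical learning. arXiv:2508.21086 (2025).

\bibitem{Castellanos} A. Castellanos, A. Korba, P. Mozharovskyi, H. Janati, Kernel trace distance: Quantum statistical metric between measures through RKHS density operators. arXiv:2507.06055 (2025).

\bibitem{Vayer} T. Vayer, R. Gribonval, Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \textit{J. Mach. Learn. Res.} \textbf{24} (2023).

\bibitem{Carlier} G. Carlier, A. Figalli, Q. M\'erigot, Y. Wang, Sharp comparisons between sliced Wasserstein and standard 1-Wasserstein distances. Preprint (2025).

\bibitem{IndykThaper} P. Indyk, N. Thaper, Fast image retrieval via embeddings. \textit{Workshop on Statistical and Computational Theories of Vision} (2003).

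\bibitem{Shirdhonkar} S. Shirdhonkar, D. W. Jacobs, Approximate earth mover's distance in linear time. \textit{CVPR} (2008).

\bibitem{Leeb} W. Leeb, R. Coifman, H\"older--Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. \textit{J. Fourier Anal. Appl.} \textbf{22} (2016).

\bibitem{Bach} F. Bach, Information theory with kernel methods. \textit{IEEE Trans. Inf. Theory} \textbf{69} (2023).

\bibitem{LeeNaor} J. R. Lee, A. Naor, Extending Lipschitz functions via random metric partitions. \textit{Invent. Math.} \textbf{160} (2005).

\bibitem{Kennedy} R. S. Kennedy, A near-optimum receiver for the binary coherent state quantum channel. \textit{MIT RLE Quarterly Progress Report} \textbf{108} (1973).

\bibitem{Li} Y. Li, K. Swersky, R. Zemel, Generative moment matching networks. \textit{ICML} (2015).

\bibitem{Villani} C. Villani, \textit{Optimal Transport: Old and New} (Springer, 2009).

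\bibitem{IndykNaor} P. Indyk, A. Naor, Nearest-neighbor-preserving embeddings. \textit{ACM Trans. Algorithms} \textbf{3} (2007).

\bibitem{Vershynin} R. Vershynin, \textit{High-Dimensional Probability} (Cambridge University Press, 2018).

\bibitem{Pitt} L. D. Pitt, Local times for Gaussian vector fields. \textit{Indiana Univ. Math. J.} \textbf{27} (1978).

\bibitem{Carando} D. Carando, D. Galicer, D. Pinasco, Energy integrals and metric embedding theory. \textit{Int. Math. Res. Not.} (2015).

\bibitem{KhotNaor} S. Khot, A. Naor, Nonembeddability theorems via Fourier analysis. \textit{Math. Ann.} \textbf{334} (2006).

\end{thebibliography}

\clearpage

\section*{SI Appendix, Materials and Methods}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs}

Balls are closed, $G$ is a standard Gaussian vector, $\gamma_s$ is the density of $sG$, and $[a]_+=\max\{a,0\}$. A supremum of nonnegative terms over the empty set is $0$. We write
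$$ d_X(y)=\min\{\dist(y,X),1\},\qquad \Delta_s=\tfrac12\|(\mu-\nu)*\gamma_s\|_{L^1}. $$
Convolution contracts $L^1$, so $\Delta_s$ is nonincreasing in $s$. We use three standard facts.
\begin{enumerate}
\item A QPM depends only on the overlaps $\langle x|y\rangle$, so we may realize the states in any convenient Hilbert space. Discarding a tensor factor does not increase it. In particular $Q_\sigma$ is nonincreasing in $\sigma$, since a narrow Gaussian overlap is the product of any wider one and another Gaussian.
\item For an observable $\hat F$, the difference $|\int F\,d(\mu-\nu)|$ is at most $2\|\hat F\|$ times the QPM. If $\hat F$ is a projection, it is at most the QPM.
\item An optimal coupling for $W$ exists, and $W=\sup\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f:\R^D\to[-\frac12,\frac12]$ (Kantorovich duality \cite{Villani}).
\end{enumerate}
Two pure states are at trace distance $(1-|\langle x|y\rangle|^2)^{1/2}$. Averaging this over an optimal coupling, as in \cite{Castellanos}, gives
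\begin{equation}\label{easy}
Q\le\E\sqrt{1-e^{-2|U-V|}}\le\sqrt{2W}.
\end{equation}

\subsubsection{Theorem \ref{lower}}\label{lower-proof}
\emph{If $\mu$ is carried by a set of dimension at most $m$, then $W(\mu,\nu)\le C\sqrt m\,Q(\mu,\nu)$ for every $\nu$.}

Four lemmas prepare the proof. Dimension enters only through the first, a familiar estimate for doubling sets (compare \cite{IndykNaor}).

\begin{lemma}\label{width}
Let $X$ be finite with dimension at most $m$, and set
$$M(y,r)=\sup_{x\in X\cap B(y,r)}|G\cdot(x-y)|.$$
There is an absolute constant $C_0$ with $\Pr[M(y,r)>C_0r\sqrt{m+t}\,]\le e^{-t}$ for all $t\ge0$. In particular, $\E M(y,r)^2\le Cmr^2$.
\end{lemma}

\begin{proof}
For $0<\epsilon\le1$, the set $T=\{\pm(x-y):x\in X\cap B(y,r)\}$ is covered by $2(2/\epsilon)^m$ balls of radius $\epsilon r$. Dudley's inequality bounds $\E\sup_{v\in T}G\cdot v$ by $C\int_0^\infty\sqrt{\log N(T,u)}\,du$, where $N(T,u)$ is the covering number at radius $u$ \cite{Vershynin}. Hence $\E M\le Cr\sqrt m$. Since $M$ is an $r$-Lipschitz function of $G$, Gaussian concentration gives $\Pr[M>\E M+r\sqrt{2t}\,]\le e^{-t}$.
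\end{proof}

\begin{lemma}\label{extension}
Let $X$ be finite and nonempty with dimension at most $m$, and let $f:X\to[-\frac12,\frac12]$ be $1$-Lipschitz. Put $r_j=4^{-j}$ and $s_j=r_j/\sqrt m$. There are continuous functions $g_j$ on $\R^D$ with $|g_j|\le Cr_j$ such that $F=\sum_{j\ge0}g_j*\gamma_{s_{j+1}}$ satisfies
$$ |F(y)-f(x)|\le3|y-x|\qquad\text{for all }x\in X,\ y\in\R^D. $$
\end{lemma}

\begin{proof}
We trap the partial sums between barriers. The obvious barrier $|y-x|$ grows by about $s\sqrt D$ when blurred at scale $s$, so we use one that only sees directions within $X$. For distinct $x,z\in X$ let $e_{xz}=(z-x)/|z-x|$, and define
$$ L_j^x(y)=r_j+\sup_{z\in X,\ |z-x|\ge r_j}\Big[\,3|e_{xz}\cdot(y-x)|-\sqrt{r_j|z-x|}\,\Big]_+ . $$
These barriers have two properties. First,
\begin{equation}\label{compatible}
L_j^x(y)+L_j^z(y)\ge|x-z|\qquad\text{for }x,z\in X.
\end{equation}
This is clear if $|x-z|<r_j$. Otherwise, $e_{xz}\cdot(y-x)+e_{zx}\cdot(y-z)=|x-z|$, and each of the two subtracted terms is at most $|x-z|$. The sum is then at least $3|x-z|-2|x-z|$.

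Second, there is an absolute constant $K$ such that
\begin{equation}\label{blur}
L_j^x*\gamma_t\le L_{j+1}^x+Kr_j\qquad\text{for }0<t\le s_j.
\end{equation}
To see this, use $\sqrt{r_{j+1}}=\frac12\sqrt{r_j}$ to split the subtracted term in half:
$$ L_j^x(y+tG)\le L_{j+1}^x(y)+r_j+\sup_{|z-x|\ge r_j}\Big[3t|e_{xz}\cdot G|-\tfrac12\sqrt{r_j|z-x|}\,\Big]_+. $$
On the shell $4^kr_j\le|z-x|<4^{k+1}r_j$, the subtracted term is at least $2^{k-1}r_j$. Also $|e_{xz}\cdot G|\le M(x,4^{k+1}r_j)/(4^kr_j)$, which has second moment at most $Cm$ by Lemma \ref{width}. Using $[a-b]_+\le a^2/(4b)$ for $b>0$ and summing over shells, the last supremum has expectation at most
$$ \sum_{k\ge0}\frac{Cms_j^2}{2^kr_j}\le Cr_j. $$
This proves eq.\@ \ref{blur}.

We now build continuous functions $u_j$ with
\begin{equation}\label{trapped}
|u_j(y)-f(x)|\le L_j^x(y)\qquad\text{for all }x\in X,\ y\in\R^D.
\end{equation}
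Take $u_0=0$, which is allowed because $L_0^x\ge1$. Given $u_j$, which has at most linear growth, put $v_j=u_j*\gamma_{t_j}$ with $t_j^2=s_j^2-s_{j+1}^2$. The interval
$$ \Big[\max_{x\in X}\big(f(x)-L_{j+1}^x(y)\big),\ \min_{x\in X}\big(f(x)+L_{j+1}^x(y)\big)\Big] $$
is nonempty by eq.\@ \ref{compatible} and the Lipschitz condition. By eqs.\@ \ref{blur} and \ref{trapped}, $v_j(y)$ lies within $Kr_j$ of it. Let $u_{j+1}(y)$ be the point of the interval nearest to $v_j(y)$. Then $u_{j+1}$ is continuous and satisfies eq.\@ \ref{trapped}, and $g_j=u_{j+1}-v_j$ has $|g_j|\le Kr_j$.

The series for $F$ converges uniformly, and its partial sums telescope:
$$\sum_{j<J}g_j*\gamma_{s_{j+1}}=u_J*\gamma_{s_J}.$$
One more use of eqs.\@ \ref{blur} and \ref{trapped} gives
$$ |u_J*\gamma_{s_J}(y)-f(x)|\le L_{J+1}^x(y)+Kr_J\le3|y-x|+(K+1)r_J. $$
Letting $J\to\infty$ finishes the proof.
\end{proof}

\begin{lemma}\label{split}
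If $\mu$ is carried by a finite set $X$ of dimension at most $m$, then for every $\nu$,
$$ W(\mu,\nu)\le C\sqrt m\int_0^{1/4}\Delta_s\,ds+C\int d_X\,d\nu. $$
\end{lemma}

\begin{proof}
Take $f$ as in Kantorovich duality, and apply Lemma \ref{extension} to its restriction to $X$. Then $|F|\le C$ and $|F(y)-f(y)|\le4\dist(y,X)$, so $|F-f|\le Cd_X$. Therefore
\begin{align*}
\int f\,d(\mu-\nu)&=\int F\,d(\mu-\nu)+\int(F-f)\,d\nu\\
&\le C\sum_{j\ge0}r_j\Delta_{s_{j+1}}+C\int d_X\,d\nu.
\end{align*}
The intervals $(s_{j+2},s_{j+1})$ are disjoint, lie in $(0,\frac14)$, and have length $3r_j/(16\sqrt m)$. On the $j$th one, $\Delta_s\ge\Delta_{s_{j+1}}$. This bounds the sum by the stated integral.
\end{proof}

The last lemma handles mass that leaves $X$. For Gaussian processes, a bound of this type is called strong local nondeterminism, and it is classical in a fixed ambient dimension \cite{Pitt}. We need its dependence on $m$. The proof combines L\'evy's inversion symmetry for Brownian motion with one-dimensional projections, which are used in \cite{Carando} to bound energy integrals by mean width.

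\begin{lemma}\label{span}
Let $X$ be finite and nonempty with dimension at most $m$. For the Laplacian embedding, let $\hat P$ project onto the orthogonal complement of $\{|x\rangle:x\in X\}$. Then $\langle y|\hat P|y\rangle\ge c\,d_X(y)/\sqrt m$ for all $y\in\R^D$.
\end{lemma}

\begin{proof}
By translation we may take $y=0$, with $r=\dist(0,X)>0$. Set
$$\Gamma(x,z)=|x|+|z|-|x-z|.$$
The inversion $x^*=x/|x|^2$ satisfies $|x^*-z^*|=|x-z|/(|x||z|)$, so $\Gamma(x,z)=|x||z|\,\Gamma(x^*,z^*)$ on $X$.

Let $I_x\subset\R$ be the random interval with endpoints $0$ and $G\cdot x^*$. Twice the length of $I_x\cap I_z$ is $|G\cdot x^*|+|G\cdot z^*|-|G\cdot(x^*-z^*)|$, and $\E|G\cdot v|=\sqrt{2/\pi}\,|v|$. For real coefficients $b_x$, the random function $h=\sum_{x\in X}b_x|x|\mathbf 1_{I_x}$ therefore satisfies
$$ \E\int h=\sqrt{2/\pi}\,\sum_xb_x,\qquad \E\int h^2=\frac1{\sqrt{2\pi}}\sum_{x,z}b_xb_z\Gamma(x,z). $$
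In particular, $\Gamma$ is positive semidefinite. The function $h$ vanishes outside $[-R,R]$, where $R=\max_x|G\cdot x^*|$. Cauchy-Schwarz gives
\begin{equation}\label{energy}
\Big(\sum_xb_x\Big)^2\le\Lambda\sum_{x,z}b_xb_z\Gamma(x,z),\qquad\Lambda=\sqrt{\pi/2}\;\E R.
\end{equation}
Dividing $X$ into the shells $2^kr\le|x|<2^{k+1}r$ and using Lemma \ref{width},
$$ \E R\le\sum_{k\ge0}\frac{\E M(0,2^{k+1}r)}{(2^kr)^2}\le\frac{C\sqrt m}r. $$

On $X\cup\{0\}$ we have $\langle x|z\rangle=e^{-|x|}e^{-|z|}e^{\Gamma(x,z)}$ and $\Gamma(0,\cdot)=0$. The kernel $e^\Gamma-1-\Gamma$ is positive semidefinite by the Schur product theorem. Given real $a_x$, put $b_x=a_xe^{-|x|}$ and $S=\sum_xb_x$. Then eq.\@ \ref{energy} gives
\begin{align*}
\Big\|\,|0\rangle-\sum_xa_x|x\rangle\Big\|^2&\ge(1-S)^2+\sum_{x,z}b_xb_z\Gamma(x,z)\\
&\ge(1-S)^2+\frac{S^2}\Lambda\ \ge\ \frac1{1+\Lambda}.
\end{align*}
All overlaps are real, so the minimum of the left side over real $a_x$ is $\langle0|\hat P|0\rangle$. Finally, $1/(1+\Lambda)\ge c\min\{r,1\}/\sqrt m$.
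\end{proof}

\begin{proof} (Theorem \ref{lower})
A measure carried by $X$ is a limit in $W$ of measures carried by finite subsets of $X$, and these subsets also have dimension at most $m$. By eq.\@ \ref{easy}, it is also their limit in $Q$. So we may assume that $X$ is finite.

Realize $|x\rangle$ in $L^2((0,\infty)\times\R^D)$ as the wave function
$$ \psi_x(s,y)=\sqrt{p(s)\,\gamma_s(y-x)},\qquad p(s)=\sqrt{8/\pi}\;e^{-2s^2}. $$
The overlaps are correct, by a classical integral:
$$ \int_0^\infty p(s)\,e^{-|x-z|^2/8s^2}\,ds=e^{-|x-z|}. $$
Multiplication by the sign of $((\mu-\nu)*\gamma_s)(y)$ is an observable of norm at most $1$. It gives
$$ Q\ge\int_0^\infty p(s)\Delta_s\,ds\ge c\int_0^{1/4}\Delta_s\,ds. $$
The dual function of the projection $\hat P$ vanishes on $X$, so Lemma \ref{span} gives
$$ Q\ge\int\langle y|\hat P|y\rangle\,d\nu(y)\ge\frac c{\sqrt m}\int d_X\,d\nu. $$
Substituting both bounds into Lemma \ref{split} proves the theorem.
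\end{proof}

Note that the position measurement alone would not suffice. If $\mu=\delta_0$ and $\nu$ is the law of $G/\sqrt D$, Pinsker's inequality gives $\Delta_s\le1/(s^2\sqrt{8D})$. As $D\to\infty$, every blurred distance tends to $0$, while $W$ tends to $1$.

\subsubsection{Theorem \ref{optimal}}\label{optimal-proof}
\emph{For every QPM on $\R^m$ with $|\langle x|y\rangle|\ge1-|x-y|$, there are $\mu,\nu$, where $\nu$ has at most $16^m$ atoms, with $W\ge c$ and QPM at most $C/\sqrt m$.}

We show that the embedding is close to a polynomial, which cannot distinguish a measure from a large sample. Khot and Naor used a related Fourier argument for transport on the discrete cube \cite{KhotNaor}.

\begin{proof}
Replace $|x\rangle$ by $\phi(x)=|x\rangle\otimes\overline{|x\rangle}$. This can only increase the QPM, and it removes phases:
$$\|\phi(x)-\phi(y)\|^2=2-2|\langle x|y\rangle|^2\le4|x-y|.$$
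Let $\mu$ be the law of $U=G/\sqrt m$ on $\R^m$. Let $U'$ be a jointly Gaussian copy with coordinatewise correlation $\rho=1-1/m$, so that $\E|U-U'|^2=2/m$. Expand $\phi=\sum_k\phi_k$ in Hermite polynomials with vector coefficients, where $\phi_k$ has degree $k$. Then
$$ 2\sum_{k\geq1}(1-\rho^k)\,\E\|\phi_k(U)\|^2=\E\|\phi(U)-\phi(U')\|^2\le4\sqrt{2/m}. $$
For $k>m$ we have $1-\rho^k\ge\frac12$. Let $\hat\Pi$ project onto the span of the coefficients of degree at most $m$. Its rank is at most $\binom{2m}m\le4^m$, and $\E\|\hat\Pi^\perp\phi(U)\|^2\le4\sqrt{2/m}$.

Let $\nu$ be the empirical measure of $16^m$ independent draws from $\mu$, and set $\hat T=\hat\mu-\hat\nu$. Independence gives $\E\|\hat T\|_2^2\le16^{-m}$. In the decomposition
$$\hat T=\hat\Pi\hat T+\hat\Pi^\perp\hat T\hat\Pi+\hat\Pi^\perp\hat T\hat\Pi^\perp,$$
the first two terms have rank at most $4^m$, and so have trace norm at most $2^m\|\hat T\|_2$. The third is a difference of two positive operators, each with expected trace at most $4\sqrt{2/m}$. Thus $\E\|\hat T\|_1\le2\cdot2^{-m}+8\sqrt{2/m}$, and some sample has QPM at most $C/\sqrt m$.

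The density of $\mu$ is at most $(m/2\pi)^{m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. Any ball of radius $r$ therefore has mass at most $(r\sqrt e)^m$. For $r=1/(32\sqrt e)$, the balls around the atoms of $\nu$ cover at most half of $\mu$, so $W(\mu,\nu)\ge r/2$.
\end{proof}

\subsubsection{Theorem \ref{upper}}\label{upper-proof}
\emph{If $\mu$ is $(m,A)$-regular and $\theta=1/(2m+2)$, then for every $\nu$,
$$cW/\sqrt{m\log(2A)}\le Q\le CA\min\{m,\log(e/W)\}\,W^{1-\theta},$$
and the exponent $1-\theta$ cannot be increased.}

The upper bound uses only two consequences of regularity. First, every ball of radius $r$, wherever it is centered, has mass at most $(2Ar)^m$. Second, for $r\le1$, a maximal subset of the support with pairwise distances greater than $r$ has at most $(2A/r)^m$ points, because the balls of radius $r/2$ around them are disjoint. We call such a subset an \textit{$r$-net}.

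Fix an optimal coupling $(U,V)$ and let $\ell=|U-V|$. The \textit{dipole} $|\chi\rangle=|U\rangle-|V\rangle$ has $\langle\chi|\chi\rangle\le2\min\{\ell,1\}$, which is the source of the square root in eq.\@ \ref{easy}. Dipoles at different places are nearly orthogonal, however, so their average is much smaller.

\begin{lemma}\label{dipole}
For a Borel set $S$, let $q=\E[\mathbf 1_{U\in S}\min\{\ell,1\}]$. Then
$$\big\|\E[\mathbf 1_{U\in S}|\chi\rangle]\big\|\le C\sqrt A\,q^{1-\theta}.$$
\end{lemma}

\begin{proof}
Assume $q>0$ and set $\beta=q^{1/(m+1)}\le1$. If $\ell>\beta$, then $\|\chi\|\le\sqrt{2/\beta}\,\min\{\ell,1\}$. These dipoles contribute at most $q\sqrt{2/\beta}=\sqrt2\,q^{1-\theta}$.

For the others, let primes denote an independent copy. We claim that
\begin{equation}\label{interaction}
|\langle\chi|\chi'\rangle|\le\frac{8\ell\ell'}{|U-U'|}.
\end{equation}
Here $\langle\chi|\chi'\rangle$ is the mixed second difference of $z\mapsto e^{-|z|}$ over a parallelogram with side lengths $\ell,\ell'$ and a vertex at $U-U'$. The function is $1$-Lipschitz, so this difference is at most $2\min\{\ell,\ell'\}$. That proves the claim when $|U-U'|\le4\max\{\ell,\ell'\}$. Otherwise $|z|\ge|U-U'|/2$ on the parallelogram. The Hessian has operator norm at most $e^{-|z|}\max\{1,1/|z|\}\le1/|z|$, and the claim again follows.

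Define the measure $\lambda(T)=\E[\ell\,\mathbf 1_{\ell\le\beta}\mathbf 1_{U\in S\cap T}]$. Its total mass is at most $q$, and $\lambda\le\beta\mu$. For every $x$,
$$ \int\frac{d\lambda(x')}{|x-x'|}\le\int_0^\infty\min\{q,\beta(2At)^m\}\,\frac{dt}{t^2}=\frac{2Am}{m-1}\,\beta^{1/m}q^{1-1/m}. $$
Since $m\ge2$, eq.\@ \ref{interaction} now gives
$$ \big\|\E[\mathbf 1_{U\in S}\mathbf 1_{\ell\le\beta}|\chi\rangle]\big\|^2\le32A\,\beta^{1/m}q^{2-1/m}=32A\,q^{2-2\theta}. $$
Adding the two contributions proves the lemma.
\end{proof}

\begin{proof} (Theorem \ref{upper})
For the lower bound, consider the part of the support inside a ball of radius $r$. If $r\le\frac13$, take a maximal subset of it with pairwise distances greater than $r/2$. The balls of radius $r/4$ around these points are disjoint and lie within $3r$ of any one of them, so there are at most $(12A^2)^m$ points. If $r>\frac13$, use a $\frac16$-net of the whole support. Hence the support has dimension at most $m\log_2(12A^2)$, and Theorem \ref{lower} applies.

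For the upper bound, assume $W>0$. The identity
$$ \hat\mu-\hat\nu=\E\big[\,|U\rangle\langle\chi|+|\chi\rangle\langle U|-|\chi\rangle\langle\chi|\,\big] $$
gives $Q\le\big\|\E\,|U\rangle\langle\chi|\,\big\|_1+W$.

Let $r_j=4^{-j}$, and let $J$ be the least index with $r_J\le W$. Choose an $r_j$-net for each $j\le J$. Let $z_J$ be the point of the finest net nearest to $U$. Recursively, let $z_{j-1}$ be the point of the $r_{j-1}$-net nearest to $z_j$, with ties broken in a fixed order. Then
$$ |U\rangle=|z_0\rangle+\sum_{j=1}^J\big(|z_j\rangle-|z_{j-1}\rangle\big)+\big(|U\rangle-|z_J\rangle\big). $$
The last term has norm at most $\sqrt{2r_J}$, so it contributes at most $2\sqrt{r_JW}\le2W$ to the trace norm.

The term of index $j$ has norm at most $C\sqrt{r_j}$ and depends only on $z_j$. The values of $z_j$ divide the support into at most $(2A/r_j)^m$ cells $S$, and each cell contributes an operator of rank at most one. The numbers $q_S$ from Lemma \ref{dipole} sum to $W$. By that lemma and H\"older's inequality, the term of index $j$ contributes at most
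$$ C\sqrt{Ar_j}\,\sum_Sq_S^{1-\theta}\le C\sqrt{Ar_j}\,(2A/r_j)^{m\theta}\,W^{1-\theta}\le CA\,r_j^\theta\,W^{1-\theta}, $$
where we used $m\theta=\frac12-\theta$. The upper bound follows because $\sum_{j\le J}r_j^\theta\le C\min\{m,\log(e/W)\}$.

To see that the exponent is sharp, let $\mu$ be uniform on the unit ball of $\R^m$. Form $\nu$ by moving the mass in $B(0,r)$ to the origin, so that $W\le r^{m+1}$. The trace norm dominates the Hilbert-Schmidt norm. With independent $Z,Z'\sim\mu$, this gives
\begin{align*}
4Q^2&\ge r^{2m}\big(1+\E e^{-2r|Z-Z'|}-2\E e^{-2r|Z|}\big)\\
&=2r^{2m+1}\big(2\E|Z|-\E|Z-Z'|+O(r)\big).
\end{align*}
Since $\E|Z-Z'|<2\E|Z|$, the ratio $Q/r^{m+1/2}$ stays bounded below as $r\to0$. Finally, $r^{m+1/2}\ge W^{1-\theta}$.
\end{proof}

\subsubsection{Theorem \ref{fock}}\label{fock-proof}
\emph{If $\mu$ is carried by a set $X$ of dimension at most $m$, then for every $\nu$,
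$$cW/\sqrt{m+\log(1/W)}\le\overline Q\le W\log(e/W).$$
If $X$ also carries $\nu$, then $\overline Q\ge cW/\sqrt m$.}

Lemma \ref{span} fails for coherent states: by analyticity, the states over any small ball span a dense subspace. Photon counting provides a substitute. Recall that the total photon number in the coherent state with amplitude vector $a$ is Poisson with mean $|a|^2$, and that a unitary displacement shifts $a$ by any chosen vector.

\begin{lemma}\label{photons}
There is an absolute constant $K\geq1$ with the following property. Let $X$ be finite and nonempty with dimension at most $m$, let $t\ge1$, and put $r=K\sigma\sqrt{m+t}$. For the Fock embedding with bandwidth $\sigma$, some projection has a dual function that is at most $3e^{-t}$ on $X$ and at least $\frac12$ wherever $\dist(y,X)\ge r$.
\end{lemma}

\begin{proof}
Put $s=\sigma/\sqrt2$. Realize $|y\rangle$ as the tensor product of the wave function $\sqrt{\gamma_s(\cdot-y)}$ and the coherent state with amplitude $y/(\sqrt2\sigma)$. Each factor has overlap $e^{-|x-y|^2/4\sigma^2}$, so the product has the required overlap.

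Partition $\R^D$ into Voronoi cells $\Omega_z$ for $z\in X$. Let $\hat N_z$ be the photon number after displacement by $-z/(\sqrt2\sigma)$, and put $\Lambda=r^2/2\sigma^2=K^2(m+t)/2$. Our projection is
$$ \hat F=\sum_{z\in X}\mathbf 1_{\Omega_z}\otimes\mathbf 1\{\hat N_z\ge\Lambda/2\}. $$
Its dual function $F(y)$ is the probability that a Poisson variable with mean $|y-z|^2/2\sigma^2$ is at least $\Lambda/2$, where $z$ is the point of $X$ nearest to $y+sG$.

If $\dist(y,X)\ge r$, this mean is at least $\Lambda$ for every $z$. Chebyshev's inequality gives $F(y)\ge1-4/\Lambda$, which is at least $\frac12$ for large $K$.

Now let $y\in X$. Since $z$ is at least as close to $y+sG$ as $y$ is, we have $|z-y|^2\le2s\,G\cdot(z-y)$. Put $\rho_k=2^kr/4$ for $k\geq0$. If $\rho_k<|z-y|\le2\rho_k$, then for large $K$,
$$ M(y,2\rho_k)>\frac{\rho_k^2}{2s}\ge C_0\cdot2\rho_k\sqrt{m+4^kt}. $$
By Lemma \ref{width}, the probability that $|z-y|>r/4$ is at most $\sum_ke^{-4^kt}\le2e^{-t}$. Otherwise the Poisson mean is at most $\Lambda/16$. The exponential Markov inequality then bounds the chance of reaching $\Lambda/2$ by $e^{(e-1)\Lambda/16-\Lambda/2}\le e^{-t}$. Hence $F(y)\le3e^{-t}$.
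\end{proof}

\begin{proof} (Theorem \ref{fock})
Point masses at distance $\ell$ have $Q_\sigma\le\min\{1,\ell/\sigma\}$. The integral of this bound over $\sigma\in(0,1)$ is $u\log(e/u)$, where $u=\min\{\ell,1\}$. This is concave in $u$, so averaging over an optimal coupling proves the upper bound.

For the lower bound, first let $X$ be finite. Realizing $|x\rangle$ as $\sqrt{\gamma_{\sigma/2}(\cdot-x)}$ and measuring position gives $Q_\sigma\ge\Delta_{\sigma/2}$. Lemma \ref{split} then yields
\begin{equation}\label{fock-split}
W\le C\sqrt m\;\overline Q+C\int d_X\,d\nu.
\end{equation}
Fix $t\ge1$. Lemma \ref{photons} gives $\nu\{\dist(\cdot,X)\ge r\}\le2Q_\sigma+6e^{-t}$, where $\sigma=r/(K\sqrt{m+t})$. Integrating over $r\in(0,1)$, we find $\int d_X\,d\nu\le2K\sqrt{m+t}\;\overline Q+6e^{-t}$. Thus, for an absolute constant $C_1\ge2$,
$$ W\le C_1\sqrt{m+t}\;\overline Q+C_1e^{-t}. $$
The upper bound makes $\overline Q$ continuous in $W$, so this inequality extends to all $X$ by approximation. Choosing $t=\log(2C_1/W)$ proves the lower bound.

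If $X$ carries both measures, approximate both on a common finite subset of $X$. The last term of eq.\@ \ref{fock-split} then vanishes.
\end{proof}

\subsubsection{Theorem \ref{training}}\label{training-proof}
\emph{For $(m,A)$-regular $\mu$, an $\eta$-minimizer $\nu_*$ of $\mathcal L_n$ satisfies
$$W(\mu,\nu_*)\le C\sqrt{m\log(2A)}\,[Am(w+\varepsilon_n)^{1-\theta}+\eta],$$
while MMD can select a model with $W\ge c/A$ from a class with $w\le2\cdot4^{-m}$.}

\begin{proof}
Drawing $n$ pairs from an optimal coupling shows that $\E\,W(\mu,\nu_n)\le W(\mu,\nu)+\varepsilon_n$. Theorem \ref{upper} allows any second measure, so it applies to $\mu_n$ and to $\nu_n$. By concavity of $u^{1-\theta}$,
$$ \mathcal L_n(\nu)\le\E\,Q(\mu,\mu_n)+\E\,Q(\mu,\nu_n)\le CAm\,(W(\mu,\nu)+\varepsilon_n)^{1-\theta}. $$
Convexity of the trace norm gives
$$Q(\mu,\nu_*)\le\mathcal L_n(\nu_*)\le\inf_{\nu\in\mathcal G}\mathcal L_n(\nu)+\eta.$$
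The lower bound in Theorem \ref{upper} now proves the first claim.

The second claim adapts the sampling argument of \cite{Vayer}. Let $v=\int\MMD^2(\mu,\delta_x)\,d\mu(x)$, which is positive and finite. An empirical measure of $16^m$ independent draws from $\mu$ has expected squared MMD equal to $16^{-m}v$. So some such measure $\nu^{(1)}$ has $\MMD(\mu,\nu^{(1)})\le4^{-m}\sqrt v$. The balls of radius $1/(64A)$ around its atoms cover at most half of $\mu$, so $W(\mu,\nu^{(1)})\ge1/(128A)$.

Choose $x$ with $\MMD^2(\mu,\delta_x)\ge v$, and let $\nu^{(2)}=(1-\epsilon)\mu+\epsilon\delta_x$ with $\epsilon=2\cdot4^{-m}$. Then $W(\mu,\nu^{(2)})\le\epsilon$, while $\MMD(\mu,\nu^{(2)})\ge\epsilon\sqrt v>\MMD(\mu,\nu^{(1)})$. From the class $\{\nu^{(1)},\nu^{(2)}\}$, MMD selects $\nu^{(1)}$.
\end{proof}

\end{document}
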